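# Whittle estimation for Lévy-driven state space models: total variation approximation under second moments and the exact rate of asymptotic normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Whittle estimator for a stationary multivariate continuous-time state space model that is driven by a Lévy process and observed on a fixed grid. Fasen-Hartmann and Mayer proved that this estimator is asymptotically normal when the Lévy process has a finite fourth moment. Assuming only a finite second moment, we approximate its law in total variation by that of a Gaussian vector plus an independent function of the squared jumps. The error bound is explicit, tends to zero for every such driving process, and is of order $n^{-1/2}$ when the fourth moment is finite. In that case we also determine the distance to the normal limit. We obtain upper and lower bounds in terms of the Lévy measure which match up to constants and a term $n^{-1/2}$. They give a necessary and sufficient condition for the Berry–Esseen rate. No density or Cramér condition is imposed.

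## 1 Introduction

Linear state space models in continuous time are a standard description of systems in control, econometrics and finance that evolve continuously but are recorded at discrete times. Given a centered $d$-dimensional Lévy process $L$ and matrices $A\in\mathbb R^{p\times p}$, $B\in\mathbb R^{p\times d}$, $C\in\mathbb R^{m\times p}$, the model is
$$dX_t=AX_t\,dt+B\,dL_t,\qquad Y_t=CX_t. \tag{1}$$
This class contains the causal multivariate CARMA processes. We observe the stationary output at times $\Delta,\dots,n\Delta$, with $\Delta>0$ fixed. The model depends on a parameter $\vartheta\in\Theta\subset\mathbb R^r$ with true value $\vartheta_0$, and $f(\omega,\vartheta)$ denotes the spectral density of the sampled process. With $\omega_j=\pi j/n$ and the periodogram
$$I_n(\omega)=\frac1{2\pi n}\sum_{s,t=1}^nY_{s\Delta}Y_{t\Delta}^\top e^{-i(s-t)\omega},$$
the Whittle estimator $\widehat\vartheta_n$ is any measurable minimizer over $\Theta$ of
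$$W_n(\vartheta)=\frac1{2n}\sum_{j=-n+1}^n\Big[\operatorname{tr}\big(f(\omega_j,\vartheta)^{-1}I_n(\omega_j)\big)+\log\det f(\omega_j,\vartheta)\Big].$$

The closest earlier result is Theorem 2 of Fasen-Hartmann and Mayer (2022a): if $\mathbb E|L_1|^4<\infty$, then $\sqrt n(\widehat\vartheta_n-\vartheta_0)$ converges weakly to a normal law. Under second moments that paper proves consistency. The related central limit theorems for the quasi maximum likelihood estimator (Schlemm and Stelzer 2012), for empirical spectral processes (Fasen-Hartmann and Mayer 2023) and for renewal sampling (Bosserhoff et al. 2026) also require at least four moments. With infinite variance, Whittle estimation is in general inconsistent (Fasen-Hartmann and Mayer 2022b). None of these results bounds the error of a distributional approximation.

Such bounds exist in neighboring settings. Janas (1994) derives Edgeworth expansions for Whittle estimators of linear processes under higher moments and a Cramér condition. Jirak (2016) proves Berry–Esseen theorems for sums of weakly dependent real variables. Debaly and Zotsa-Ngoufack (2026) use them to obtain the rate $\log n/\sqrt n$ for projections of quasi-likelihood estimators in nonlinear time series. Ben Hariz et al. (2026) treat integrated periodograms of Gaussian sequences in Wasserstein distance. Bally and Caramellino (2016, 2019) give total variation bounds for sums and polynomials of independent variables whose laws are locally bounded below by Lebesgue measure. We know of no total variation bound and no two-sided rate for the Whittle estimator in the non-Gaussian model (1).

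We improve the theorem of Fasen-Hartmann and Mayer in two ways, for the same estimator and without additional assumptions.

* Theorem 1 removes the fourth moment. For every driving process with finite variance it approximates the law of $\widehat\vartheta_n$ in total variation, with an explicit error. No domain of attraction is assumed.
* Theorem 2 returns to finite fourth moments. It gives an infinitely divisible approximation with error $O(n^{-1/2})$, an expansion around the normal limit, and the exact order of the distance to that limit up to a term $n^{-1/2}$.

Several ideas are borrowed. Integration by parts with respect to a smooth component of the noise follows Bally and Caramellino (2016). That component is produced by varying jump times, as in Simon (2011). The form of the two-sided bound comes from the leading term method of Hall (1982) for i.i.d. sums, and the resulting criterion parallels Ibragimov (1966). The work here lies in handling a nonlinear function of dependent quadratic forms, possibly of infinite variance, without the loss of rate that regularization usually causes.

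Section 2 describes the sampled model. Section 3 states the results and Section 4 proves them. Section 5 contains auxiliary lemmas, whose proofs do not depend on Section 4.

### Notation

We write $|\cdot|$ for the Euclidean norm of a vector, matrix or tensor, $\|\cdot\|$ for the norm of a Banach space, and $M^*$ for the conjugate transpose. For matrices, $M:M'=\operatorname{tr}(M^\top M')$. For random vectors, $d_{TV}(F,G)$ is the supremum of $|\mathbb P(F\in E)-\mathbb P(G\in E)|$ over Borel sets $E$, and $d_K(F,G)$ is the supremum over half-spaces. The constants $\mathfrak C>0$ and $\rho\in(0,1)$ may depend on the model and vary between occurrences, but never depend on $n$. The symbol $\asymp$ means that each side is at most $\mathfrak C$ times the other.

## 2 Preliminaries

For $\vartheta\in\Theta$ the model has matrices $A(\vartheta),B(\vartheta),C(\vartheta)$, and its driving process has covariance matrix $\Sigma_L(\vartheta)$. We omit the argument at $\vartheta_0$. The true two-sided Lévy process $L$ has Gaussian covariance $\Sigma_G$, Lévy measure $\nu$ and compensated jump measure $\widetilde\mu$. Thus $\Sigma_L=\Sigma_G+\int xx^\top\nu(dx)$.

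Suppose that the eigenvalues of $A$ have negative real parts, and put $g(s)=e^{A(k\Delta-s)}B$ for $(k-1)\Delta<s\le k\Delta$. The vectors
$$N_k=\int_{(k-1)\Delta}^{k\Delta}g(s)\,dL_s,\qquad k\in\mathbb Z,$$
are i.i.d. and centered, with covariance $\Sigma=\int_0^\Delta g(s)\Sigma_Lg(s)^\top ds$. Set $\Phi_j=Ce^{A\Delta j}$ for $j\ge0$, $\Phi_j=0$ for $j<0$, and $\Phi(\omega)=\sum_j\Phi_je^{-ij\omega}$. Then
$$Y_{k\Delta}=\sum_j\Phi_jN_{k-j},\qquad f(\omega)=\frac1{2\pi}\Phi(\omega)\Sigma\Phi(\omega)^*. \tag{2}$$
The same formula gives $f(\omega,\vartheta)$ for every $\vartheta$.

Our approximations involve the centered sum of squared jumps
$$J_n=\int_0^{n\Delta}\!\!\int g(s)xx^\top g(s)^\top\,\widetilde\mu(ds,dx),$$
and their error is measured by
$$\varepsilon_n=\frac1{\sqrt n}+\int|x|^2\tau(x)\,\nu(dx),\qquad\text{where }\ \tau(x)=\min\Big(1,\frac{|x|^2}{\sqrt n}\Big).$$
If $\mathbb E|L_1|^2<\infty$, then $\varepsilon_n\to0$ by dominated convergence. If $\mathbb E|L_1|^\alpha<\infty$ with $2\le\alpha\le4$, then $\varepsilon_n=O(n^{-(\alpha-2)/4})$.

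**Definition 1.** Let a real Banach space be given.

(a) A *kernel* is a sequence $b=(b_h)_{h\in\mathbb Z}$ of $p\times p$ matrices with entries in that space such that $b_{-h}=b_h^\top$ and $\|b_h\|\le\mathfrak C\rho^{|h|}$. Its quadratic form is
$$Q_n(b)=\frac1{\sqrt n}\Big(\sum_{k,l=1}^nN_k^\top b_{k-l}N_l-n\operatorname{tr}(b_0\Sigma)\Big).$$
An $\mathbb R^q$-valued kernel is *nondegenerate* if its $q$ components are linearly independent.

(b) An *edge term* is a sequence $E_n=n^{-1/2}\big(e^{(n)}+\sum_{k,l\in\mathbb Z}N_k^\top e^{(n)}_{kl}N_l\big)$ whose deterministic coefficients satisfy $\|e^{(n)}\|+\sum_{k,l}\|e^{(n)}_{kl}\|\le\mathfrak C$.

For example, let $\widehat S_n=n^{-1}\sum_{k=1}^nN_kN_k^\top-\Sigma$. Then $\sqrt n\widehat S_n=Q_n(\iota)$, where $\iota$ takes values in the symmetric matrices, $x^\top\iota_0x=xx^\top$, and $\iota_h=0$ for $h\ne0$.

## 3 The Whittle estimator

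### 3.1 Approximation under finite second moments

**Assumption A.** For all $\vartheta\in\Theta$:

* (A1) $\Theta$ is compact and $\vartheta_0$ is an interior point.
* (A2) The driving process is centered and square integrable, and $\Sigma_L(\vartheta)$ is positive definite.
* (A3) Every eigenvalue of $A(\vartheta)$ has negative real part.
* (A4) $A,B,C,\Sigma_L$ are continuous on $\Theta$ and of class $C^3$ near $\vartheta_0$, and $C(\vartheta)$ has rank $m$.
* (A5) The realization is minimal, that is, controllable and observable.
* (A6) $f(\cdot,\vartheta)\neq f(\cdot,\vartheta_0)$ if $\vartheta\ne\vartheta_0$.
* (A7) The functions $\partial_if=\partial f(\cdot,\vartheta_0)/\partial\vartheta_i$, $1\le i\le r$, are linearly independent.

**Remark 1.** These conditions follow from Assumptions A, (B1), (B3) and (B4) of Fasen-Hartmann and Mayer (2022a); for (A6) see Remark 1(b) there. Their fourth moment condition (B2) is omitted. By (A2), (A4) and (A5), the matrices $\Sigma$ and $f(\omega,\vartheta)$ are positive definite. By (A7), so is
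$$H=\Big(\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}\big(f^{-1}\partial_if\,f^{-1}\partial_jf\big)\,d\omega\Big)_{i,j\le r}.$$

For a symmetric $p\times p$ matrix $M$ define
$$W(\vartheta,M)=\frac1{2\pi}\int_{-\pi}^\pi\Big[\frac1{2\pi}\operatorname{tr}\big(f(\omega,\vartheta)^{-1}\Phi(\omega)(\Sigma+M)\Phi(\omega)^*\big)+\log\det f(\omega,\vartheta)\Big]d\omega,$$
and put $W=W(\cdot,0)$. This is the limiting Whittle function when the noise covariance is $\Sigma+M$.

Fix a sufficiently small closed ball $\Theta_0$ around $\vartheta_0$. Let $\mathbb B$ be the Banach space of continuous functions on $\Theta$ that are $C^3$ on $\Theta_0$, with norm $\|v\|=\sup_\Theta|v|+\|v\|_{C^3(\Theta_0)}$. The first proposition writes the estimator as a smooth function of a $\mathbb B$-valued quadratic form.

**Proposition 1.** *Let Assumption A hold.*

*(a) There are a $\mathbb B$-valued kernel $b$ and an edge term $E_n$ such that*
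$$\sqrt n(W_n-W)=Q_n(b)+E_n,\qquad W(\cdot,M)=W+\operatorname{tr}(b_0M).$$
*At $\vartheta_0$ one has $\sum_h\operatorname{tr}(\partial_ib_h\,\Sigma\,\partial_jb_h^\top\,\Sigma)=H_{ij}$.*

*(b) For $v$ in a ball around $0\in\mathbb B$, the function $W+v$ has a unique minimizer $\mathfrak m(v)$ on $\Theta$. The map $\mathfrak m$ is $C^2$ with bounded first and second derivatives, $\mathfrak m(0)=\vartheta_0$, and $\mathfrak m'(0)v=-H^{-1}\nabla v(\vartheta_0)$.*

For $M$ in a small fixed ball around $0$ we may therefore define
$$T(M)=\arg\min_{\vartheta\in\Theta}W(\vartheta,M)=\mathfrak m(\operatorname{tr}(b_0M)).$$
Outside this ball put $T(M)=\vartheta_0$. The derivative of $T$ at zero is the linear map
$$T'M=H^{-1}\Big(\frac1{4\pi^2}\int_{-\pi}^\pi\operatorname{tr}\big(f^{-1}\partial_if\,f^{-1}\Phi M\Phi^*\big)\,d\omega\Big)_{i\le r}. \tag{3}$$

The second proposition separates a quadratic form into its squared jumps and an independent Gaussian vector.

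**Proposition 2.** *Let Assumption A hold and let $\beta=(\beta^1,\dots,\beta^q)$ be an $\mathbb R^q$-valued kernel. Let $G(\beta)$ be centered Gaussian and independent of $L$, with covariance matrix $\Omega(\beta)_{ij}=2\sum_h\operatorname{tr}(\beta^i_h\Sigma\beta_h^{j\top}\Sigma)$. Then*
$$d_{TV}\Big(Q_n(\beta),\ n^{-1/2}\operatorname{tr}(\beta_0J_n)+G(\beta)\Big)\le\mathfrak C\varepsilon_n.$$

From now on, $Z\sim\mathcal N(0,2H^{-1})$ is independent of $L$. Our first main result is the following.

**Theorem 1.** *Let Assumption A hold. Then for all $n$,*
$$d_{TV}\Big(\widehat\vartheta_n,\ T\Big(\frac{J_n}n\Big)+\frac Z{\sqrt n}\Big)\le\mathfrak C\varepsilon_n .$$
*In particular, this distance tends to zero for every driving process with finite second moments.*

Both $T$ and $H$ are determined by the second order structure of the model. All further dependence on the law of $L$ is carried by the random walk $J_n$. Limit laws can therefore be read off from those of i.i.d. sums, as in the next two examples.

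**Corollary 1.** *Let Assumption A hold, and put*
$$\xi(s,x)=T'\big[g(s)xx^\top g(s)^\top\big].$$

*(a) If $u\in\mathbb R^r$ and $u^\top T$ is constant near $0$, then $d_{TV}\big(\sqrt n\,u^\top(\widehat\vartheta_n-\vartheta_0),u^\top Z\big)\le\mathfrak C\varepsilon_n$.*

*(b) Let $\nu$ be regularly varying with index $\alpha\in(2,4)$, with $n\nu(a_n\,\cdot)\to\nu_*\neq0$ on $\nu_*$-continuity sets bounded away from zero. Then $na_n^{-2}(\widehat\vartheta_n-\vartheta_0)$ converges weakly to the possibly degenerate $\alpha/2$-stable law with characteristic function*
$$u\mapsto\exp\int_0^\Delta\!\!\int\big(e^{iu^\top\xi(s,x)}-1-iu^\top\xi(s,x)\big)\,\nu_*(dx)\,ds .$$

Part (b) is the counterpart of the stable limit for sample covariances of moving averages in Davis and Resnick (1986).

### 3.2 The exact rate of asymptotic normality

**Assumption B.** $\mathbb E|L_1|^4<\infty$.

Let $\Lambda$ be the image of $ds\,\nu(dx)$ on $(0,\Delta]\times\mathbb R^d$ under $\xi$, restricted to $\mathbb R^r\setminus\{0\}$. Since $|\xi(s,x)|\le\mathfrak C|Bx|^2$, Assumption B gives $\int|y|^2\Lambda(dy)<\infty$. Define
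$$\Sigma_W=2H^{-1}+\int yy^\top\Lambda(dy) \tag{4}$$
and
$$\delta_n=\int_{|y|>\sqrt n}|y|^2\Lambda(dy)+\frac1n\int_{|y|\le\sqrt n}|y|^4\Lambda(dy)+\frac1{\sqrt n}\Big|\int_{|y|\le\sqrt n}y^{\otimes3}\Lambda(dy)\Big| .$$
By dominated convergence, $\delta_n\to0$. The corrections to the normal density are generated by the operator
$$\mathcal A_nv(z)=n\int\Big[v\Big(z-\frac y{\sqrt n}\Big)-v(z)+\frac{y^\top\nabla v(z)}{\sqrt n}-\frac{y^\top\nabla^2v(z)y}{2n}\Big]\Lambda(dy).$$

**Theorem 2.** *Let Assumptions A and B hold. Put $F_n=\sqrt n(\widehat\vartheta_n-\vartheta_0)$, and let $F_\infty\sim\mathcal N(0,\Sigma_W)$ have density $\varphi$.*

*(a) $d_{TV}\big(F_n,\ Z+n^{-1/2}T'J_n\big)\le\mathfrak Cn^{-1/2}$.*

*(b) For every $k\ge1$, uniformly over Borel sets $E\subset\mathbb R^r$,*
$$\mathbb P(F_n\in E)=\sum_{j=0}^{k-1}\frac1{j!}\int_E\mathcal A_n^j\varphi(z)\,dz+O\big(\delta_n^k+n^{-1/2}\big).$$

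*(c) $F_n$ converges to $F_\infty$ in total variation, and*
$$d_{TV}(F_n,F_\infty)+n^{-1/2}\ \asymp\ d_K(F_n,F_\infty)+n^{-1/2}\ \asymp\ \delta_n+n^{-1/2}.$$

If $\sqrt n\,\delta_n\to\infty$, parts (b) and (c) also identify the constant: $d_{TV}(F_n,F_\infty)\sim\frac12\|\mathcal A_n\varphi\|_{L^1}$.

**Corollary 2.** *Let Assumptions A and B hold and let $0<\gamma\le1$. Then $d_{TV}(F_n,F_\infty)=O(n^{-\gamma/2})$ if and only if*
$$\int_{|y|>t}|y|^2\Lambda(dy)=O(t^{-\gamma}),\qquad t\to\infty, \tag{5}$$
*and, when $\gamma=1$, also $\sup_t\big|\int_{|y|\le t}y^{\otimes3}\Lambda(dy)\big|<\infty$. The same holds for $d_K$. A sufficient condition is $\mathbb E|L_1|^{4+2\gamma}<\infty$.*

*Suppose further that $f$ is a real linear combination of $\partial_1f,\dots,\partial_rf$, as happens when the scale of $\Sigma_L$ is a free parameter. Then (5) is equivalent to $\int_{|Bx|>t}|Bx|^4\nu(dx)=O(t^{-2\gamma})$.*

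**Remark 2.** The term $n^{-1/2}$ cannot be improved in general, even for Brownian motion, where $J_n=0$ and $\delta_n=0$. To see this, take $r=1$ and reparametrize by $\vartheta\mapsto e^{\vartheta-\vartheta_0}$. The assumptions and $\Sigma_W$ are unchanged, and $F_n$ becomes $F_n'=\sqrt n(e^{F_n/\sqrt n}-1)$. We have $\{F_n'\le1\}=\{F_n\le t_n\}$ with $t_n=\sqrt n\log(1+n^{-1/2})$. Hence
$$d_K(F_n,F_\infty)+d_K(F_n',F_\infty)\ge\mathbb P(t_n<F_\infty\le1)\asymp n^{-1/2}.$$
We do not claim that the rate $\varepsilon_n$ in Theorem 1 is optimal when the fourth moment is infinite.

**Remark 3.** The covariance in equation (13) of Fasen-Hartmann and Mayer (2022a) is written with $\mathbb E[N_1N_1^\top\otimes N_1N_1^\top]-3\Sigma\otimes\Sigma$. This is the fourth cumulant of $N_1$ when $p=1$, but not in general. Indeed, for Gaussian $N_1$ and symmetric $M$,
$$\mathbb E(N_1^\top MN_1)^2=(\operatorname{tr}M\Sigma)^2+2\operatorname{tr}(M\Sigma M\Sigma).$$
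Formula (4) expresses the cumulant term through $\nu$ and holds in every dimension.

## 4 Proofs for the Whittle estimator in Section 3

It suffices to prove each bound for large $n$.

### 4.1 Proofs of Section 3.1

*Proof of Proposition 1.* (a) By (2) and compactness, $f(\omega,\vartheta)^{-1}$ and $\log\det f(\omega,\vartheta)$ extend holomorphically in $\omega$ to a strip around $\mathbb R$ that does not depend on $\vartheta$. They are uniformly bounded there, and so are their first three $\vartheta$-derivatives on $\Theta_0$. Hence
$$(2\pi f(\omega,\cdot))^{-1}=\sum_hc_he^{-ih\omega},\qquad\log\det f(\omega,\cdot)=\sum_hw_he^{-ih\omega},$$
with real $\mathbb B$-valued coefficients satisfying $c_{-h}=c_h^\top$ and $\|c_h\|+\|w_h\|\le\mathfrak C\rho^{|h|}$.

The average of $e^{ih\omega_j}$ over $j$ is one if $2n$ divides $h$, and zero otherwise. Thus
$$nW_n=\sum_{z\in\mathbb Z}\Big(\sum_{s,t=1}^nY_{s\Delta}^\top c_{s-t+2nz}Y_{t\Delta}+nw_{2nz}\Big).$$
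Insert (2). The terms with $z\neq0$ have coefficients of total norm $O(n^2\rho^n)$, so they may be placed in $\sqrt nE_n$. The remaining quadratic form is the sum of
$$N_k^\top\Phi_{s-k}^\top c_{s-t}\Phi_{t-l}N_l$$
over $s,t\in\{1,\dots,n\}$ and $k,l\in\mathbb Z$. Summing instead over $k,l\in\{1,\dots,n\}$ and $s,t\in\mathbb Z$ gives $\sum_{k,l=1}^nN_k^\top b_{k-l}N_l$, with the kernel
$$b_h=\sum_{i,j\ge0}\Phi_i^\top c_{h+i-j}\Phi_j .$$

The two sums differ only in quadruples having some, but not all, entries in $\{1,\dots,n\}$. For each value $u$ of $|s-k|+|s-t|+|t-l|$ there are $O(u^3)$ such quadruples, uniformly in $n$. Each has a coefficient of norm $O(\rho^u)$. The difference may therefore also be placed in $\sqrt nE_n$.

Finally, $\sum_hb_he^{-ih\omega}=\Phi(\omega)^*(2\pi f(\omega,\cdot))^{-1}\Phi(\omega)$. This gives $W(\cdot,M)=\operatorname{tr}(b_0(\Sigma+M))+w_0$, which completes the decomposition. By Parseval's identity and (2),
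$$\sum_h\operatorname{tr}(\partial_ib_h\Sigma\,\partial_jb_h^\top\Sigma)=\frac1{2\pi}\int_{-\pi}^\pi\operatorname{tr}\big(\partial_i(f^{-1})f\,\partial_j(f^{-1})f\big)\,d\omega=H_{ij}.$$

(b) For a positive definite $m\times m$ matrix $P$ we have $\operatorname{tr}P-\log\det P\ge m$, with equality only for $P=I$. By (A6), $\vartheta_0$ is therefore the unique minimizer of $W$. Differentiation gives $\nabla^2W(\vartheta_0)=H$, and we choose $\Theta_0$ so that $\nabla^2W\ge H/2$ on $\Theta_0$.

For small $\|v\|$, every minimizer of $W+v$ lies in the interior of $\Theta_0$, where $\nabla^2(W+v)\ge H/4$. It is thus the unique zero of $\nabla(W+v)$ there. The map $(\vartheta,v)\mapsto\nabla(W+v)(\vartheta)$ is $C^2$ with bounded derivatives for bounded $v$. The implicit function theorem shows that $\mathfrak m$ is $C^2$, with
$$\mathfrak m'(v)v_1=-\big[\nabla^2(W+v)(\mathfrak m(v))\big]^{-1}\nabla v_1(\mathfrak m(v)).$$
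This expression and its derivative are bounded, because the inverse Hessian is bounded and the norm of $\mathbb B$ controls three derivatives. $\square$

For Proposition 2 we first treat smooth test functions, by a continuous-time form of Lindeberg's replacement method.

**Lemma 1.** *In the setting of Proposition 2, let $\psi:\mathbb R^q\to\mathbb R$ be smooth, with $\psi$ and its derivatives up to order three bounded by one. Then*
$$\big|\mathbb E\psi(Q_n(\beta))-\mathbb E\psi\big(n^{-1/2}\operatorname{tr}(\beta_0J_n)+G(\beta)\big)\big|\le\mathfrak C\varepsilon_n.$$

*Proof.* **Step 1: interpolation.** For $0\le t\le n\Delta$ put $N_k(t)=\int_{(k-1)\Delta}^{k\Delta}\mathbf 1_{\{s\le t\}}g(s)\,dL_s$. Let $Q(t)$ be $n^{-1/2}\sum_{k,l=1}^nN_k(t)^\top\beta_{k-l}N_l(t)$ minus its mean, so that $Q(0)=0$ and $Q(n\Delta)=Q_n(\beta)$. For $t$ in the $k$th sampling interval define a $q\times d$ matrix $U_t$ and a vector $\kappa(t,x)$ by
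$$U_tx=2\sum_{l=1}^n(g(t)x)^\top\beta_{k-l}N_l(t),\qquad\kappa(t,x)=n^{-1/2}(g(t)x)^\top\beta_0\,g(t)x .$$
The product rule gives
$$dQ(t)=n^{-1/2}U_{t-}\,dL_t+\int\kappa(t,x)\,\widetilde\mu(dt,dx).$$

Put $\Omega_t=\mathbb E[U_t\Sigma_LU_t^\top]$, and let $G_t\sim\mathcal N(0,n^{-1}\int_t^{n\Delta}\Omega_sds)$ be independent of $L$. Define
$$\psi_t(y)=\mathbb E\psi\Big(y+\int_t^{n\Delta}\!\!\int\kappa\,d\widetilde\mu+G_t\Big).$$
These functions satisfy the same derivative bounds as $\psi$. Between sampling times they solve the backward equation
$$\partial_t\psi_t(y)+\frac1{2n}\nabla^2\psi_t(y):\Omega_t+\int\big[\psi_t(y+\kappa)-\psi_t(y)-\kappa^\top\nabla\psi_t(y)\big]\nu(dx)=0.$$
Abbreviate $Q=Q(t)$, $\kappa=\kappa(t,x)$ and $z=U_tx/\sqrt n$. By Itô's formula, the drift of $\psi_t(Q(t))$ is $R_1+R_2+R_3$, where
$$\begin{aligned}
R_1&=\int z^\top\big[\nabla\psi_t(Q+\kappa)-\nabla\psi_t(Q)\big]\nu(dx),\\
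R_2&=\frac1{2n}\nabla^2\psi_t(Q):(U_t\Sigma_LU_t^\top-\Omega_t),\\
R_3&=\int\Big[\psi_t(Q+\kappa+z)-\psi_t(Q+\kappa)-z^\top\nabla\psi_t(Q+\kappa)-\tfrac12z^\top\nabla^2\psi_t(Q)z\Big]\nu(dx).
\end{aligned}$$
The drift is integrable and $\psi_t$ is bounded, so the local martingale part is a martingale. Consequently
$$\mathbb E\psi(Q_n(\beta))-\psi_0(0)=\int_0^{n\Delta}\mathbb E[R_1+R_2+R_3]\,dt. \tag{6}$$

**Step 2: covariance bounds.** Fix $t$, and in this step write $N_k$ for the independent centered vectors $N_k(t)$. Put $\theta_n=(\varepsilon_n/\sqrt n)^{1/2}$, so that $n^{-1/2}\le\theta_n\le\varepsilon_n$. Lemma 2(a) gives
$$\mathbb E[|N_k|^2\tau(N_k)]+\mathbb E[|U_t|^2\tau(U_t)]\le\mathfrak C\varepsilon_n. \tag{7}$$
Since $\tau(x)\le|x|^2/\sqrt n$, the Cauchy–Schwarz inequality then gives
$$\mathbb E[|N_k|\tau(N_k)]+\int|x|\tau(x)\,\nu(dx)\le\mathfrak C\theta_n. \tag{8}$$

Let $\phi$ be bounded by one and $1$-Lipschitz. Obtain $Q^{(l)}$ from $Q$ by setting $N_l=0$ and keeping the centering constant. Then $|Q-Q^{(l)}|\le\mathfrak Cn^{-1/2}\sum_i\rho^{|i-l|}|N_i|^2$. So for any $j$, possibly equal to $l$,
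$$|\phi(Q)-\phi(Q^{(l)})|\le\mathfrak C\Big(\tau(N_l)+\tau(N_j)+n^{-1/2}\sum_{i\neq j,l}\rho^{|i-l|}|N_i|^2\Big).$$
The last sum is independent of $(N_j,N_l)$ and has bounded mean. Also, $\phi(Q^{(l)})$ is uncorrelated with both $N_l$ and $N_lN_j^\top$. By (7) and (8), therefore,
$$|\mathbb E[\phi(Q)N_l]|\le\mathfrak C\theta_n,\qquad|\operatorname{Cov}(\phi(Q),N_lN_j^\top)|\le\mathfrak C\varepsilon_n.$$
As $U_t$ is linear in the $N_l$ with summable coefficients, we obtain
$$|\mathbb E[\phi(Q)U_t]|\le\mathfrak C\theta_n,\qquad\big|\mathbb E[\phi(Q)(U_t\Sigma_LU_t^\top-\Omega_t)]\big|\le\mathfrak C\varepsilon_n. \tag{9}$$

**Step 3: conclusion.** For fixed $x$, the function $\nabla\psi_t(\cdot+\kappa)-\nabla\psi_t$ has supremum norm and Lipschitz constant at most $\mathfrak C\tau(x)$. Thus (8) and (9) give
$$|\mathbb ER_1|\le\mathfrak Cn^{-1/2}\theta_n^2=\mathfrak C\varepsilon_n/n.$$
The second bound in (9) gives $|\mathbb ER_2|\le\mathfrak C\varepsilon_n/n$. By Taylor's formula, the integrand of $R_3$ is bounded in modulus by
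$$\mathfrak C|z|^2\min(1,|\kappa|+|z|)\le\mathfrak Cn^{-1}|U_t|^2|x|^2\big(\tau(x)+\tau(U_t)\big).$$
So $\mathbb E|R_3|\le\mathfrak C\varepsilon_n/n$ by (7), and (6) is $O(\varepsilon_n)$.

It remains to identify $\psi_0(0)$. The integral of $\kappa$ against $\widetilde\mu$ equals $n^{-1/2}\operatorname{tr}(\beta_0J_n)$. The covariance of $G_0$ depends on $L$ only through $\Sigma_L$. It therefore equals the covariance of $Q_n(\beta)$ for a Brownian driving process, whose entries are
$$\frac2n\sum_{k,l=1}^n\operatorname{tr}(\beta^i_{k-l}\Sigma\beta^{j\top}_{k-l}\Sigma)=\Omega(\beta)_{ij}+O(1/n).$$
Since $\nabla^2\psi$ is bounded, replacing $G_0$ by $G(\beta)$ changes the expectation by $O(1/n)$. $\square$

*Proof of Proposition 2.* Every nonzero $\mathbb R^q$-valued kernel is a linear image of a nondegenerate one, and $d_{TV}$ does not increase under maps. So let $\beta$ be nondegenerate, and use the derivatives $D$ and weights $\sigma$ of Lemma 5.

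**Step 1: four independent pieces.** Divide $\{1,\dots,n\}$ into four consecutive intervals of lengths $n_1,\dots,n_4\ge n/5$. The products $N_k^\top\beta_{k-l}N_l$ with $k,l$ in different intervals form an edge term $E_n$. The law of $Q_n(\beta)-E_n$ is $\mu_1*\dots*\mu_4$, where $\mu_i$ is the law of $\sqrt{n_i/n}\,Q_{n_i}(\beta)$.

Apply Lemma 4(a) with
$$F=Q_n(\beta),\qquad R=-E_n,\qquad\Upsilon=6\big(|DF-I|+|DR|+|R|\big).$$
Here $|R|\le1$ on $\{\Upsilon<2\}$, and $|D\Upsilon|\le\mathfrak C(|D^2F|+|D^2R|+|DR|)$. Lemma 5(a),(b) give $\mathbb E\Upsilon\le\mathfrak Cn^{-1/2}$, and then
$$d_{TV}\big(Q_n(\beta),Q_n(\beta)-E_n\big)\le\mathfrak Cn^{-1/2}.$$

**Step 2: each piece supplies one derivative.** Apply Lemma 4(b) with the same choices and $n_i$ in place of $n$. It shows that $\mu_i$ dominates a measure $\mu_i'$ of mass at least $1-\mathfrak Cn^{-1/2}$ such that
$$\Big|\int\nabla\psi\,d\mu_i'\Big|\le\mathfrak C\sup|\psi| \tag{10}$$
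for all bounded smooth $\psi$ with bounded derivatives.

Let $\bar\mu_i$ be the law of $n^{-1/2}\operatorname{tr}(\beta_0J_{n_i})+\sqrt{n_i/n}\,G(\beta)$. Nondegeneracy makes $\Omega(\beta)$ positive definite, so $\bar\mu_i$ itself satisfies (10). The convolution $\bar\mu_1*\dots*\bar\mu_4$ is the approximating law in the proposition.

**Step 3: replacement.** By telescoping,
$$\mu_1*\dots*\mu_4-\bar\mu_1*\dots*\bar\mu_4=\sum_{i=1}^4(\mu_i-\bar\mu_i)*\lambda_i,$$
where $\lambda_i$ is a convolution of three of the measures $\mu_j,\bar\mu_j$. Replace each factor $\mu_j$ of $\lambda_i$ by $\mu_j'$ and call the result $\lambda_i'$. This costs $O(n^{-1/2})$ in total variation.

Let $\psi\in C_c^\infty$ with $|\psi|\le1$. Using (10) once for each factor, we see that $y\mapsto\int\psi(y+z)\lambda_i'(dz)$ has derivatives up to order three bounded by $\mathfrak C$. By Lemma 1, its integral against $\mu_i-\bar\mu_i$ is $O(\varepsilon_{n_i})=O(\varepsilon_n)$. Taking the supremum over $\psi$ completes the proof. $\square$

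*Proof of Theorem 1.* Take $b$ and $E_n$ from Proposition 1, and put $\beta_h=\mathfrak m'(0)b_h=-H^{-1}\nabla b_h(\vartheta_0)$. Then $\Omega(\beta)=2H^{-1}$, so $\beta$ is nondegenerate. Moreover, $\operatorname{tr}(\beta_0M)=T'M$. We use the derivatives $D$ and weights $\sigma$ that Lemma 5 attaches to $\beta$.

Write $\mathfrak m(v)=\vartheta_0+\mathfrak m'(0)v+\mathfrak m_2(v)$. Near zero, $\|\mathfrak m_2'(v)\|\le\mathfrak C\|v\|$ and $\|\mathfrak m_2''(v)\|\le\mathfrak C$. Let $T_2$ be a compactly supported $C^2$ function that agrees with $M\mapsto\mathfrak m_2(\operatorname{tr}(b_0M))$ near zero. Define
$$F=Q_n(\beta)+\sqrt n\,T_2(\widehat S_n),\qquad R=\sqrt n(\widehat\vartheta_n-\vartheta_0)-F .$$
The nonlinear term is kept in $F$ because it need not be small without a fourth moment.

**Step 1: localization.** Let $O_n$ be the quadratic form of the kernel obtained from $b$ by replacing $b_0$ with zero. Then
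$$W_n-W=\operatorname{tr}(b_0\widehat S_n)+n^{-1/2}(O_n+E_n).$$
The pair $\mathbf Q=(\sqrt n\widehat S_n,O_n)$ is the quadratic form of a kernel. Let $\bar D$ be the limit of $D\mathbf Q$ in Lemma 5(a). Since $Q_n(\beta)$ is a fixed bounded linear image of $\mathbf Q$, we have $|DQ_n(\beta)-I|\le\mathfrak C\|D\mathbf Q-\bar D\|$. Put
$$\begin{aligned}
\zeta_0&=|\widehat S_n|+n^{-1/2}(\|O_n\|+\|E_n\|),\\
\zeta_1&=\|D\mathbf Q-\bar D\|+\|DE_n\|,\\
\zeta_2&=n^{-1/2}+\|D^2\mathbf Q\|+\|D^2E_n\|.
\end{aligned}$$
Lemmas 2(b) and 5 give
$$\mathbb E(\zeta_0+\zeta_1)\le\mathfrak C\varepsilon_n,\qquad\mathbb E\zeta_2^2\le\mathfrak C/n. \tag{11}$$

Let $\Upsilon=(\zeta_0+\zeta_1)/\eta$ for a small constant $\eta>0$. On $\{\Upsilon<3\}$ we have $\widehat\vartheta_n=\mathfrak m(W_n-W)$, and hence
$$R=\mathfrak m'(0)E_n+\sqrt n\big[\mathfrak m_2(W_n-W)-\mathfrak m_2(\operatorname{tr}(b_0\widehat S_n))\big].$$
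On this set $D\mathbf Q$ and $DE_n$ are bounded. For small $\eta$, the chain rule and the bounds on $\mathfrak m_2$ therefore give
$$|DF-I|+|DR|\le\mathfrak C(\zeta_0+\zeta_1)\le\tfrac12,\qquad|D\Upsilon|+|D^2F|+|D^2R|\le\mathfrak C\zeta_2,$$
$$|R|\le\mathfrak C\big(\|E_n\|+n^{-1/2}\|O_n\|^2+|\widehat S_n|\,\|O_n\|\big)\le\mathfrak C\sqrt n. \tag{12}$$
In particular, $|R|\zeta_2\le|R|+\mathfrak C\sqrt n\,\zeta_2^2$. Lemma 4(a) and (11) yield
$$d_{TV}(F,F+R)\le\mathfrak C\varepsilon_n+\mathfrak C\,\mathbb E\big[\mathbf 1_{\{\Upsilon<2\}}|R|(1+|\sigma|)\big]. \tag{13}$$

**Step 2: the remainder.** By Lemma 5(b),(c), the first two terms in (12) contribute $O(n^{-1/2})$ to (13). For the third we use the bound from Lemma 2(b),
$$|\widehat S_n|\le S_n'+\frac1n\sum_{k=1}^n|N_k|^2\mathbf 1_{\{|N_k|>n^{1/4}\}},\qquad\mathbb E(S_n')^2\le\mathfrak C\varepsilon_n^2 .$$
The contribution of $S_n'$ is $O(\varepsilon_n)$ by Cauchy–Schwarz and Lemma 5(c).

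On $\{\Upsilon<2\}$ the matrix $\widehat S_n$ is bounded, so $|N_k|\le\mathfrak C\sqrt n$ for $1\le k\le n$. Conditioning on $N_k$ and using Lemmas 5(c) and 2(a), we obtain
$$\mathbb E\Big[|N_k|^2\mathbf 1_{\{n^{1/4}<|N_k|\le\mathfrak C\sqrt n\}}\|O_n\|(1+|\sigma|)\Big]\le\mathfrak C\,\mathbb E[|N_k|^2\tau(N_k)]\le\mathfrak C\varepsilon_n.$$
Hence $d_{TV}(F,F+R)\le\mathfrak C\varepsilon_n$.

**Step 3: replacing the quadratic forms.** The vector $F$ is a function of $(\sqrt n\widehat S_n,Q_n(\beta))$. Apply Proposition 2 to the kernel $(\iota,\beta)$, and denote the Gaussian vector by $(Z_0,Z)$. It follows that $F$ is within total variation distance $\mathfrak C\varepsilon_n$ of $\widetilde F+\widetilde R$, where
$$\widetilde F=\frac{T'J_n}{\sqrt n}+Z+\sqrt n\,T_2\Big(\frac{J_n}n\Big),\qquad
\widetilde R=\sqrt n\Big[T_2\Big(\frac{J_n}n+\frac{Z_0}{\sqrt n}\Big)-T_2\Big(\frac{J_n}n\Big)\Big].$$

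**Step 4: removing $\widetilde R$.** Write $Z_0=PZ+Z_1$, with $P$ linear and $Z_1$ independent of $Z$. Condition on $(J_n,Z_1)$ and use the Gaussian setting of Section 5.3, with $D=\nabla_Z$. For $\zeta=|J_n|/n+|Z_0|/\sqrt n$ we have
$$D\widetilde F=I,\qquad|\widetilde R|\le\mathfrak C\zeta|Z_0|,\qquad|D\widetilde R|\le\mathfrak C\zeta,\qquad|D^2\widetilde R|+|D\zeta|\le\mathfrak Cn^{-1/2}.$$
Apply Lemma 4(a) with $\Upsilon$ a large constant multiple of $\zeta$. Since $J_n$ is independent of $(Z_0,Z)$, Lemma 2(b) gives
$$d_{TV}(\widetilde F,\widetilde F+\widetilde R)\le\mathfrak C\big(\mathbb E|J_n|/n+n^{-1/2}\big)\le\mathfrak C\varepsilon_n.$$
Finally, $\widetilde F=\sqrt n(T(J_n/n)-\vartheta_0)+Z$ whenever $J_n/n$ lies in a fixed neighborhood of zero. By Markov's inequality this fails with probability $O(\varepsilon_n)$. $\square$

*Proof of Corollary 1.* Part (a) follows from Theorem 1 and $\mathbb E|J_n|/n\le\mathfrak C\varepsilon_n$.

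For (b), the characteristic exponent of $J_n/a_n^2$ at a symmetric matrix $M$ is the integral of $e^{iy}-1-iy$, with $y=(g(s)x)^\top Mg(s)x$, against $ds\,n\nu(a_n\,dx)$ on $(0,\Delta]\times\mathbb R^d$. The integrand is continuous and $O(\min(|x|^4,|x|^2))$. By Karamata's theorem, the regions $|x|<\eta$ and $|x|>1/\eta$ contribute $O(\eta^{4-\alpha}+\eta^{\alpha-2})$ in the upper limit as $n\to\infty$. So the exponent converges to the corresponding integral against $ds\,\nu_*(dx)$.

The sequence $a_n$ is regularly varying with index $1/\alpha$, whence $a_n^2/n\to0$ and $\sqrt n/a_n^2\to0$. Theorem 1 and the differentiability of $T$ at zero give the assertion. $\square$

### 4.2 Proofs of Section 3.2

*Proof of Theorem 2.* (a) We have $|T(M)-\vartheta_0-T'M|\le\mathfrak C|M|^2$ for all $M$. Also, $d_{TV}(Z+y,Z+y')\le\mathfrak C|y-y'|$ for deterministic $y,y'$. Conditioning on $J_n$ and using Theorem 1 bounds the distance by $\mathfrak C(\varepsilon_n+n^{-3/2}\mathbb E|J_n|^2)$. Under Assumption B both terms are $O(n^{-1/2})$.

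(b) In the definition of $\mathcal A_n$, use Taylor's formula with a second order remainder for $|y|>\sqrt n$ and a fourth order remainder for $|y|\le\sqrt n$. Integrate the cubic term against $\Lambda$ before taking absolute values. This gives
$$\|\mathcal A_nv\|_{L^1}\le\mathfrak C\delta_n\sum_{j=2}^4\|\nabla^jv\|_{L^1}. \tag{14}$$
The operator $\mathcal A_n$ commutes with derivatives and convolutions. It multiplies $\widehat v(u)=\int e^{iu^\top z}v(z)\,dz$ by
$$\mathfrak a_n(u)=n\int\Big(e^{iu^\top y/\sqrt n}-1-\frac{iu^\top y}{\sqrt n}+\frac{(u^\top y)^2}{2n}\Big)\Lambda(dy).$$

For $0\le t\le1$, the function $\widehat\varphi e^{t\mathfrak a_n}$ is the characteristic function of the centered infinitely divisible law with Gaussian covariance $2H^{-1}+(1-t)\int yy^\top\Lambda(dy)$ and Lévy measure $tn\Lambda(\sqrt n\,\cdot)$. Its density $v_t$ is therefore the convolution of the density $\varphi_Z$ of $Z$ with a probability measure. Iterating (14) gives
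$$\|\mathcal A_n^kv_t\|_{L^1}\le\|\mathcal A_n^k\varphi_Z\|_{L^1}=O(\delta_n^k).$$
Now $v_1$ is the density of $Z+n^{-1/2}T'J_n$. Taking Fourier transforms verifies the identity
$$v_1=\sum_{j=0}^{k-1}\frac{\mathcal A_n^j\varphi}{j!}+\int_0^1\frac{(1-t)^{k-1}}{(k-1)!}\mathcal A_n^kv_t\,dt.$$
Together with (a), this proves (b).

(c) The upper bound is (b) with $k=1$, and $d_K\le d_{TV}$. Put $e_n=d_K(F_n,F_\infty)+n^{-1/2}+\delta_n^2$. Since $\delta_n\to0$, it remains to prove $\delta_n\le\mathfrak Ce_n$.

Fix a smooth probability density $w$ supported in $[1,2]$. For fixed $u\in\mathbb R^r$ let
$$\psi(t)=\int e^{ist}\,\frac{w(s)}{\widehat\varphi(su)}\,ds .$$
This is a Schwartz function, so
$$|\mathbb E\psi(u^\top F_n)-\mathbb E\psi(u^\top F_\infty)|\le\|\psi'\|_{L^1}\,d_K(F_n,F_\infty).$$
By (a), the difference on the left equals $\int(e^{\mathfrak a_n(su)}-1)w(s)\,ds+O(n^{-1/2})$. Applying (14) to $\varphi$ shows that $\mathfrak a_n=O(\delta_n)$ on compact sets. Therefore
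$$\Big|\int\mathfrak a_n(su)w(s)\,ds\Big|\le\mathfrak Ce_n. \tag{15}$$

Let $\delta_n'=n\int\min(|y|^2/n,|y|^4/n^2)\,\Lambda(dy)$, which is the sum of the first two terms of $\delta_n$. We have $\cos t-1+t^2/2\asymp\min(t^2,t^4)$ on $\mathbb R$. Taking real parts in (15) and summing over the coordinate vectors $u$ gives $\delta_n'\le\mathfrak Ce_n$.

Next, $|\sin t-t|\le t^2/2$ and $|\sin t-t+t^3/6|\le t^4/24$. Hence, uniformly for $s\in[1,2]$,
$$\operatorname{Im}\mathfrak a_n(su)=-\frac{s^3}{6\sqrt n}\int_{|y|\le\sqrt n}(u^\top y)^3\Lambda(dy)+O(\delta_n').$$
Taking imaginary parts in (15) gives $n^{-1/2}\big|\int_{|y|\le\sqrt n}(u^\top y)^3\Lambda(dy)\big|\le\mathfrak Ce_n$. By polarization, the entries of a symmetric tensor of order three are fixed linear combinations of the values of its cubic form at finitely many vectors. So the third term of $\delta_n$ is also $O(e_n)$. $\square$

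*Proof of Corollary 2.* By Theorem 2(c), the stated rate in either distance is equivalent to $\delta_n=O(n^{-\gamma/2})$. Let $K(t)$ denote the left side of (5).

Suppose that $\delta_n=O(n^{-\gamma/2})$. Then the stated conditions hold along $t=\sqrt n$. They extend to all $t$ because $K$ is monotone and $\int_{\sqrt n<|y|\le\sqrt{n+1}}|y|^3\Lambda(dy)\le\sqrt{n+1}\,K(\sqrt n)$.

Conversely, (5) implies for $j>\gamma$ that
$$\int_{|y|\le t}|y|^{2+j}\Lambda(dy)\le j\int_0^ts^{j-1}K(s)\,ds=O(t^{j-\gamma}).$$
The choice $j=2$ bounds the second term of $\delta_n$. The third is bounded by taking $j=1$ if $\gamma<1$, and by the additional condition if $\gamma=1$. If $\mathbb E|L_1|^{4+2\gamma}<\infty$, then $\int|y|^{2+\gamma}\Lambda(dy)<\infty$, which implies these conditions.

Finally, suppose that $f=\sum_iu_i\partial_if$. By (3) and Parseval's identity,
$$u^\top H\xi(s,x)=\frac1{4\pi^2}\int_{-\pi}^\pi\big|f(\omega)^{-1/2}\Phi(\omega)g(s)x\big|^2d\omega\asymp\sum_{j\ge0}|\Phi_jg(s)x|^2.$$
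The integral of the right side over $s\in(0,\Delta]$ is $\int_0^\infty|Ce^{At}Bx|^2dt$, which is comparable to $|Bx|^2$ by observability. Since also $|\xi(s,x)|\le\mathfrak C|Bx|^2$, there is $c>0$ such that, for every $x$, the inequality $|\xi(s,x)|\ge c|Bx|^2$ holds on a set of $s$ of measure at least $c$. Thus
$$c^3\int_{c|Bx|^2>t}|Bx|^4\nu(dx)\le K(t)\le\mathfrak C\int_{\mathfrak C|Bx|^2>t}|Bx|^4\nu(dx),$$
which proves the last assertion. $\square$

## 5 Auxiliary results

Assumption A holds throughout this section.

### 5.1 Truncated moments

**Lemma 2.** *(a) Let $V=\int a(s)\,dL_s$, where the deterministic matrix function $a$ satisfies $\int(|a|^2+|a|^4)\,ds\le\mathfrak C$. Then $\mathbb E[|V|^2\tau(V)]\le\mathfrak C\varepsilon_n$.*

*(b) There is $S_n'\ge0$ with $\mathbb E(S_n')^2\le\mathfrak C\varepsilon_n^2$ and $|\widehat S_n|\le S_n'+n^{-1}\sum_{k=1}^n|N_k|^2\mathbf 1_{\{|N_k|>n^{1/4}\}}$. Moreover, $\mathbb E|\widehat S_n|+\mathbb E|J_n|/n\le\mathfrak C\varepsilon_n$.*

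*Proof.* (a) Write $V=V'+V''$, where $V''$ is the compensated contribution of the jumps larger than $n^{1/4}$. The formulas for second and fourth cumulants give
$$\mathbb E|V''|^2\le\mathfrak C\varepsilon_n,\qquad\mathbb E|V'|^4\le\mathfrak C\Big(1+\int_{|x|\le n^{1/4}}|x|^4\nu(dx)\Big)\le\mathfrak C\sqrt n\,\varepsilon_n.$$
Now use $|V|^2\tau(V)\le16|V'|^4/\sqrt n+4|V''|^2$.

(b) By (a), the centered average of $N_kN_k^\top\mathbf 1_{\{|N_k|\le n^{1/4}\}}$ has second moment at most $\mathfrak C\varepsilon_n/\sqrt n\le\mathfrak C\varepsilon_n^2$. Let $S_n'$ be its norm plus $\mathbb E[|N_1|^2\mathbf 1_{\{|N_1|>n^{1/4}\}}]$. The latter quantity is $O(\varepsilon_n)$, which proves the claims for $\widehat S_n$.

In $J_n/n$, the jumps of size at most $n^{1/4}$ contribute a term with second moment $O(\varepsilon_n/\sqrt n)$. The other jumps contribute a term with first absolute moment $O(\varepsilon_n)$. $\square$

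### 5.2 A smooth component of the sampled noise

The next lemma is the reason why no regularity assumption on $L$ is needed. It is a variant of known absolute continuity results for controllable Ornstein–Uhlenbeck processes; see Simon (2011).

**Lemma 3.** *The law of $N_1$ dominates a positive multiple of Lebesgue measure on some ball in $\mathbb R^p$.*

*Proof.* Let $\mathcal E$ be the range of $\int_0^\Delta g(s)\Sigma_Gg(s)^\top ds$. We first show that $\mathcal E$ and the vectors $g'(s)x$, with $0<s<\Delta$ and $x\in\operatorname{supp}\nu$, span $\mathbb R^p$.

Let $c$ be orthogonal to all of them, and let $x$ belong to $\operatorname{supp}\nu$ or to the range of $\Sigma_G$. The analytic function $t\mapsto c^\top e^{At}Bx$ is constant on $(0,\Delta)$ and tends to zero at infinity, so it vanishes. Such vectors $x$ span $\mathbb R^d$, because $\Sigma_L$ is positive definite. Controllability now gives $c=0$.

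Choose points $(s_i,x_i)$, $1\le i\le k$, such that the $g'(s_i)x_i$ form a basis of $\mathbb R^p/\mathcal E$; here $k=0$ is allowed. The basis property persists when the points vary in small disjoint product neighborhoods bounded away from $x=0$. With positive probability, the jump measure has exactly one point in each neighborhood.

Condition on this event, on the sizes of these jumps, and on all other jumps. The $k$ jump times and the Gaussian part $y$ of $N_1$ then have a joint density on $\mathbb R^k\times\mathcal E$. Up to a constant, $N_1=y+\sum_ig(s_i)x_i$, and this map has nonvanishing Jacobian. So the law of $N_1$ has a nonzero absolutely continuous part.

The same argument applies after halving $\Sigma_G$ and $\nu$. Hence the law of $N_1$ dominates $v*v$ for some bounded integrable $v\ge0$ with positive integral. This convolution is continuous and nonzero, which proves the lemma. $\square$

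### 5.3 Integration by parts

We work conditionally on a $\sigma$-field $\mathcal G$ and regard random variables as functions of a finite-dimensional vector $\mathsf V$. Two settings are used.

* *Uniform setting.* $\mathsf V$ is uniform on a product of balls, and $D_i=v_i\cdot\nabla$ for $1\le i\le q$. Each block of the vector field $v_i$ is a smooth function of the corresponding block of $\mathsf V$, compactly supported in its ball. Put $\sigma_i=-\operatorname{div}v_i$.
* *Gaussian setting.* $\mathsf V$ is a nondegenerate centered Gaussian vector in $\mathbb R^q$, $D_i=\partial_i$, and $\sigma=\operatorname{Cov}(\mathsf V)^{-1}\mathsf V$. Here all functions and their derivatives are assumed to grow at most polynomially.

In both settings, ordinary integration by parts gives
$$\mathbb E[D_iG\mid\mathcal G]=\mathbb E[G\sigma_i\mid\mathcal G] \tag{16}$$
for locally Lipschitz $G$. We write $DF$ for the matrix with columns $D_iF$, and $D^2F=(D_iD_jF)_{i,j}$.

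**Lemma 4.** *Let $F,R$ be $\mathbb R^q$-valued and let $\Upsilon\ge0$ be locally Lipschitz in $\mathsf V$. Suppose that on $\{\Upsilon<3\}$ both $F$ and $R$ are $C^2$ in $\mathsf V$ and $|DF-I|+|DR|\le1/2$.*

*(a) We have*
$$d_{TV}(F,F+R)\le\mathbb P(\Upsilon>1)+\mathfrak C\,\mathbb E\Big[\mathbf 1_{\{\Upsilon<2\}}\Big(|DR|+|R|\big(|\sigma|+|D\Upsilon|+|D^2F|+|D^2R|\big)\Big)\Big].$$

*(b) The law of $F$ dominates a measure $\mu'$ of mass at least $\mathbb P(\Upsilon\le1)$ such that, for bounded smooth $\psi$ with bounded derivatives,*
$$\Big|\int\nabla\psi\,d\mu'\Big|\le\mathfrak C\sup|\psi|\;\mathbb E\big[|\sigma|+\mathbf 1_{\{\Upsilon<2\}}(|D\Upsilon|+|D^2F|)\big].$$

*Proof.* Put $\Psi=\min(1,(2-\Upsilon)^+)$ and $F_\lambda=F+\lambda R$ for $0\le\lambda\le1$. On $\{\Upsilon<3\}$ the matrix $K_\lambda=(DF_\lambda)^{-1}$ is bounded, and $|DK_\lambda|\le\mathfrak C(|D^2F|+|D^2R|)$. The chain rule and (16) give
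$$\mathbb E\big[\Psi R^\top\nabla\psi(F_\lambda)\mid\mathcal G\big]=\sum_{i=1}^q\mathbb E\Big[\psi(F_\lambda)\,(\sigma_i-D_i)\big(\Psi\,(K_\lambda R)_i\big)\,\Big|\,\mathcal G\Big].$$
Both $\Psi$ and $D\Psi$ vanish almost everywhere on $\{\Upsilon\ge2\}$, and $|D\Psi|\le|D\Upsilon|$.

Integration over $\lambda$ now bounds $|\mathbb E[\Psi(\psi(F+R)-\psi(F))]|$ by $\mathfrak C\sup|\psi|$ times the expectation in (a). Since $\mathbb E(1-\Psi)\le\mathbb P(\Upsilon>1)$, part (a) follows. For (b), take $\mu'(E)=\mathbb E[\Psi\mathbf 1_{\{F\in E\}}]$ and use the same identity with $\lambda=0$ and a constant unit vector in place of $R$. $\square$

**Lemma 5.** *Let $\beta$ be a nondegenerate $\mathbb R^q$-valued kernel. On an extension of the probability space there is, for each $n$, a uniform setting with the following properties. They hold for every kernel $b$ and every edge term $E_n$, with constants that may depend on $b$ and on the edge term.*

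*(a) There is a deterministic $\bar D(b)$, independent of $n$, such that $\bar D(\beta)=I$ and*
$$\mathbb E\big[\|DQ_n(b)-\bar D(b)\|^2+\|D^2Q_n(b)\|^2+\|DE_n\|^2+\|D^2E_n\|^2\big]\le\mathfrak C/n .$$

*(b) $\mathbb E[\|E_n\|(1+|\sigma|)]\le\mathfrak Cn^{-1/2}$.*

*(c) If $b_0=0$, then $\mathbb E[\|Q_n(b)\|^2(1+|\sigma|^2)]\le\mathfrak C$ and, for every $k$,*
$$\mathbb E\big[\|Q_n(b)\|(1+|\sigma|)\mid N_k\big]\le\mathfrak C\big(1+|N_k|/\sqrt n\big).$$

*Proof.* For $x=(x_1,\dots,x_\ell)\in\mathbb R^{p\ell}$ let $P_b(x)=\sum_{k,l=1}^\ell x_k^\top b_{k-l}x_l$. The subspaces $\{c\in\mathbb R^q:\sum_ic_i\beta^i_h=0\text{ for }|h|<\ell\}$ decrease to $\{0\}$. We can therefore fix $\ell$ such that $P_{\beta^1},\dots,P_{\beta^q}$ are linearly independent.

Form the blocks $\mathbf N_j=(N_{(j-1)\ell+1},\dots,N_{j\ell})$, $j\in\mathbb Z$. By Lemma 3 their law dominates a positive multiple of the uniform law on a ball $\mathcal O$. So we can adjoin variables $\chi_j\in\{0,1\}$ such that the pairs $(\chi_j,\mathbf N_j)$ are i.i.d., $\mathbb P(\chi_j=1)>0$, and $\mathbf N_j$ is uniform on $\mathcal O$ given $\chi_j=1$. Let $\mathsf V$ consist of the blocks with $1\le j\le n/\ell$ and $\chi_j=1$. Let $\mathcal G$ be generated by all the $\chi_j$ and the other blocks.

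Choose a nonzero $w\in C_c^\infty(\mathcal O)$ with $w\ge0$. The Gram matrix
$$\mathsf M_{ij}=\ell^{-1}\,\mathbb E\big[\chi_1w(\mathbf N_1)\,\nabla P_{\beta^i}(\mathbf N_1)\cdot\nabla P_{\beta^j}(\mathbf N_1)\big]$$
is positive definite, since a nonzero linear map cannot vanish on an open set. Put $u_i=w\sum_j(\mathsf M^{-1})_{ij}\nabla P_{\beta^j}$ and
$$D_i=\frac1{\sqrt n}\sum_{1\le j\le n/\ell}\chi_j\,u_i(\mathbf N_j)\cdot\nabla_{\mathbf N_j},\qquad
\sigma_i=-\frac1{\sqrt n}\sum_{1\le j\le n/\ell}\chi_j\operatorname{div}u_i(\mathbf N_j).$$
The summands of $\sigma_i$ are bounded, independent and centered. Hence, for all $k,l$,
$$\mathbb E[|\sigma|^2\mid N_k,N_l]\le\mathfrak C,\qquad|D\sigma|\le\mathfrak C. \tag{17}$$
Moreover, $D_iN_k=n^{-1/2}z_{ik}$, where $z_{ik}$ is a bounded function of the pair $(\chi_j,\mathbf N_j)$ whose block contains $N_k$. Also $|D^2N_k|\le\mathfrak C/n$. It follows that
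$$|D^a(N_kN_l^\top)|\le\mathfrak Cn^{-a/2}(1+|N_k|+|N_l|),\qquad a=1,2. \tag{18}$$

(a) The bounds for $D^2Q_n(b)$, $DE_n$ and $D^2E_n$ follow from (18) and Minkowski's inequality. For the remaining term, write
$$D_iQ_n(b)=\frac2n\sum_h\ \sum_{k:\,1\le k,\,k-h\le n}z_{ik}^\top b_hN_{k-h}.$$
For fixed $h$, the matrices $z_{ik}N_{k-h}^\top$ have bounded second moments, and each shares a block with at most $4\ell$ of the others. Their sum divided by $n$ thus has variance $O(1/n)$, uniformly in $h$. Summing against $\|b_h\|$ shows that $D_iQ_n(b)$ is within $O(n^{-1/2})$ of its mean in $L^2$.

Terms with $k$ and $k-h$ in different blocks have mean zero. So the mean of $D_iQ_n(b)$ is $\bar D_i(b)+O(1/n)$, where
$$\bar D_i(b)=\ell^{-1}\,\mathbb E[\chi_1u_i(\mathbf N_1)\cdot\nabla P_b(\mathbf N_1)].$$
The choice of $u_i$ gives $\bar D(\beta)=I$.

(b) By (17), $\mathbb E[(1+|N_k||N_l|)(1+|\sigma|)]\le\mathfrak C$ uniformly in $k,l$. Sum this bound against the coefficients of $E_n$.

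(c) Put $\Gamma_h=n^{-1/2}\sum_{k=h+1}^nN_kN_{k-h}^\top$ for $h\ge1$. Then $\|Q_n(b)\|\le\mathfrak C\sum_{h\ge1}\rho^h|\Gamma_h|$. It suffices to prove both bounds for each entry $\Gamma$ of $\Gamma_h$, uniformly in $h$.

The summands of $\Gamma$ are centered and uncorrelated, so $\mathbb E\Gamma^2\le\mathfrak C$. By (18), $\mathbb E|D\Gamma|^2\le\mathfrak C$. Now (16) and (17) give
$$\mathbb E[\Gamma^2\sigma_i^2]=\mathbb E[D_i(\Gamma^2\sigma_i)]\le\tfrac12\mathbb E[\Gamma^2\sigma_i^2]+2\,\mathbb E(D_i\Gamma)^2+\mathfrak C\,\mathbb E\Gamma^2.$$
The left side is finite because $\sigma$ is bounded for fixed $n$. This proves the first bound.

At most two summands of $\Gamma$ contain $N_k$, and the others are jointly independent of it. Hence $\mathbb E[\Gamma^2\mid N_k]\le\mathfrak C(1+|N_k|^2/n)$. The conditional Cauchy–Schwarz inequality and (17) give the second bound. $\square$
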